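# On When a Data-Dependent Kernel Beats Every Fixed Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract**

If the target function is a Gaussian process, kernel regression (KR) with the prior kernel is Bayes-optimal. For other targets, one may hope to do better by choosing the kernel after seeing the labels. We determine when this hope is justified. For inputs of dimension at least two and a continuous, strictly positive definite prior kernel, a fixed kernel is optimal at all sample sizes *if and only if* the target is a Gaussian process times an independent random amplitude. On the line, the Laplace kernel is the only stationary exception. For binary labels, adaptation gains a universal constant factor on some three-point training set. Finally, when adaptation helps and the labels have positive densities, an optimal kernel must see *every* training label.

## 1 Introduction

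Simon (2022) compares two kernels for KR. The *prior kernel* is the best choice that can be made before seeing the data. The *posterior kernel* is chosen afterwards and returns the posterior mean. The two predictors agree when the prior is a centered Gaussian process (GP), and Simon remarks that for other priors adaptation might gain something. Here we ask for which priors it actually does, and how much of the data the kernel must see to collect the gain.

The first question asks which random functions have posterior means linear in the observed values. Earlier answers assume considerably more than this linearity:

- Vershik (1964) and Hardin (1982) obtain elliptical laws by assuming linear regression on *arbitrary linear combinations* of function values. A learner observes only the values themselves.
- Plucińska (1983), Wesołowski (1984), and Bryc and Plucińska (1985) use point values, but obtain Gaussianity by also assuming nonrandom conditional variances (see Bryc, 1995).
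- Szabłowski (1989) obtains elliptical laws from conditional moments of mean-square *differentiable* processes.

Some hypothesis is needed, since non-Gaussian examples exist on the line and on countable sets (Hammersley, 1967; Kingman, 1986). We show that continuity, nondegeneracy, and a second input dimension are enough. We assume no smoothness, no stationarity, no moments beyond the second, and nothing about conditional variances. The main observation is that if the prior kernel is optimal, the labels can only *rescale* the centered posterior kernel. Our results concern finite samples; Bevilacqua and Araya (2026) study the same gain in the fixed-domain limit.

Section 2 fixes notation. Section 3 states the results, proves the main one, and discusses neural networks. Section 4 concludes.

## 2 Preliminaries

Let $f\sim\mu_f$ be a measurable random function on $\mathbb R^d$ with $\mathbb E f(x)^2<\infty$. The training inputs $\mathcal X=(x_i)_{i=1}^n$ and the test input $x$ are drawn i.i.d. from a positive density, independently of $f$. The labels are $\mathcal Y=f(\mathcal X)$, and $\mathcal D=(\mathcal X,\mathcal Y)$. KR with a kernel $K$ predicts
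$$\hat f(x)=K_{x\mathcal X}K_{\mathcal X\mathcal X}^{+}\mathcal Y,$$
with expected squared risk $\mathcal E_n(K)$. The prior and posterior kernels are
$$K^{\rm prior}(x,x')=\mathbb E[f(x)f(x')],\qquad K^{\rm post}(x,x')=\mathbb E[f(x)f(x')\mid\mathcal D].$$
By Propositions 1 and 2 of Simon (2022), the first gives the best predictor linear in $\mathcal Y$ and the second gives the posterior mean. We define the *gain from adaptation* as
$$\Delta_n=\mathcal E_n(K^{\rm prior})-\mathcal E_n(K^{\rm post})\ge0 .$$
It equals the mean squared distance between the two predictors.

**Standing assumption.** $K^{\rm prior}$ is continuous, and its Gram matrix on any finite set of distinct inputs is invertible.

We regard labels as vectors in $L^2$, with $\langle u,u'\rangle=\mathbb E[uu']$. For a finite set of inputs $S$, let $H_S$ be the span of the labels $f(S)$ and $\mathcal F_S$ the $\sigma$-field they generate. Let $r_S(y)$ be $f(y)$ minus its orthogonal projection onto $H_S$. This is the residual of KR with the prior kernel. Set
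$$C_S(y,z)=\langle r_S(y),r_S(z)\rangle,\qquad \xi_S(y)=\frac{r_S(y)}{\|r_S(y)\|}\quad(y\notin S).$$
By the standing assumption, $\xi_S$ is well defined and continuous from $\mathbb R^d\setminus S$ into $L^2$. We call $f(S)$ *elliptical* if $\mathbb E e^{ih}$, for $h\in H_S$, depends only on $\|h\|$.

## 3 The Gain from Adaptation

We consider three ways to choose the kernel, the first two of which are Simon's:

- **Setting 1:** $K$ is fixed in advance.
- **Setting 2:** $K$ may depend on all of $\mathcal D$.
- **Setting 3:** $K$ may depend on $\mathcal X$ and on all but the last $k$ labels. KR is then run on the full dataset.

### 3.1 When the Prior Kernel Is Optimal

Multiplying a GP by an unknown overall amplitude leaves its posterior mean unchanged, as is familiar from Student-$t$ processes (Shah et al., 2014). Our main result says that there are no other examples.

**Proposition 1 (Priors with no gain).** *Let $d\ge2$.*

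*(a) If $\Delta_n=0$, then $\Delta_m=0$ for all $m\le n$.*

*(b) If $\Delta_3=0$, the support of each $f(x)$ is an interval. If $\Delta_n=0$ with $n\ge4$, then $f(S)$ is elliptical whenever $|S|\le n-2$.*

*(c) $\Delta_n=0$ for all $n$ if and only if $f$ has the finite-dimensional laws of $Ag$, where $g$ is a centered GP with kernel $K^{\rm prior}$ and $A\ge0$ is an independent scalar with $\mathbb EA^2=1$.*

For every other prior, then, the posterior kernel strictly beats all fixed kernels at every sample size beyond some threshold. If the labels are discrete, three samples suffice.

**Proof of Proposition 1.** Suppose $\Delta_n=0$.

*Step 1: linearity holds on every set of at most $n$ inputs.* For fixed $\alpha\in\mathbb R^n$, the quantity $\mathbb E[r_{\mathcal X}(y)e^{i\alpha\cdot f(\mathcal X)}]$ vanishes for almost every $(\mathcal X,y)$. It is continuous where the training inputs are distinct, so it vanishes at all such points. Thus
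$$\mathbb E[r_S(y)\mid\mathcal F_S]=0\quad\text{for all }y \tag{1}$$
whenever $|S|=n$.

Let $\Pi$ be the projection onto the closed span of all labels. Equation 1 is equivalent to $\Pi G\in H_S$ for every bounded $\mathcal F_S$-measurable $G$. For distinct $z,z'\notin S$, linear independence gives $H_{S\cup z}\cap H_{S\cup z'}=H_S$. Equation 1 therefore descends to all smaller sets, which proves (a).

*Step 2: the labels only rescale the posterior covariance.* Let $|S|\le n-1$ and $y,z\notin S$, and put $\rho=\langle\xi_S(y),\xi_S(z)\rangle$. The variable $\xi_S(z)-\rho\,\xi_S(y)$ is a multiple of $r_{S\cup y}(z)$, so it has mean zero given $\mathcal F_{S\cup y}$. Multiplying by $\xi_S(y)$ and conditioning on $\mathcal F_S$, and then doing the same with $y$ and $z$ exchanged, we find
$$\rho\,\mathbb E[\xi_S(y)^2\mid\mathcal F_S]=\mathbb E[\xi_S(y)\xi_S(z)\mid\mathcal F_S]=\rho\,\mathbb E[\xi_S(z)^2\mid\mathcal F_S]. \tag{2}$$
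Since $\rho\ne0$ for $z$ near $y$, the $L^1$-valued map $y\mapsto\mathbb E[\xi_S(y)^2\mid\mathcal F_S]$ is locally constant. Because $d\ge2$, its domain $\mathbb R^d\setminus S$ is connected, so it has a single value $v_S$. Equation 2 now gives
$$\mathbb E[r_S(y)r_S(z)\mid\mathcal F_S]=v_S\,C_S(y,z). \tag{3}$$
By bilinearity, every finite linear combination $u$ of labels with $u\perp H_S$ satisfies
$$\mathbb E[u^2\mid\mathcal F_S]=v_S\|u\|^2. \tag{4}$$

*Step 3: residuals are not carried by rare jumps.* Fix $S$ with $|S|\le n-2$. We show that $\{\xi_S(y)^2:y\notin S\}$ is uniformly integrable. The tail comparison below is adapted from the integrability arguments for constant conditional variance in Bryc (1995).

Fix two orthonormal finite combinations of labels $u_1,u_2\perp H_S$, and let $W=u_1^2+u_2^2$. For any $y\notin S$, some unit combination $u$ of $u_1,u_2$ is also orthogonal to $f(y)$. Since $u^2\le W$, Equation 4 gives
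$$v_{S\cup y}\le\mathbb E[W\mid\mathcal F_{S\cup y}]. \tag{5}$$

Next fix distinct $z_1,z_2\notin S$, and let $\ell=\|\xi_S(z_1)-\xi_S(z_2)\|\in(0,2)$. Any $\xi=\xi_S(y)$ is at distance at least $\ell/2$ from one of these two vectors. By connectedness, some $\eta=\xi_S(z)$ is at distance exactly $\ell/2$ from $\xi$. Their correlation $\rho=1-\ell^2/8\in(\frac12,1)$ does not depend on $y$.

Put $a=\eta-\rho\xi$ and $b=\xi-\rho\eta$, so that $(1-\rho^2)\xi=b+\rho a$. If $|\xi|>M$, then either $|a|\ge\rho|\xi|/2$ or $|\eta|>\rho M/2$. Hence, for a constant $c_\rho$,
$$\xi^2\,1_{|\xi|>M}\le c_\rho\left(a^2\,1_{|\xi|>M}+b^2\,1_{|\eta|>\rho M/2}\right).$$
Now $a\perp H_{S\cup y}$ and $b\perp H_{S\cup z}$, and both have norm at most one. Equations 4 and 5 give
$$\mathbb E\left[\xi^2\,1_{|\xi|>M}\right]\le c_\rho\,\mathbb E\left[W\left(1_{|\xi|>M}+1_{|\eta|>\rho M/2}\right)\right].$$
Both events have probability at most $16/M^2$, and $W$ is a fixed integrable variable. The right side thus tends to zero as $M\to\infty$, uniformly in $y$.

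*Step 4: moving one input.* We now argue in the spirit of Stein's (1986) method. Let $S=T\cup\{x\}$ with $x\notin T$ and $|S|\le n-2$. For $y\notin S$, write
$$\zeta=\xi_T(x),\qquad \xi=\xi_S(y),\qquad \zeta'=\xi_T(y)=c\zeta+s\xi .$$
Here $c^2+s^2=1$ and $s>0$, and $(c,s)\to(1,0)$ as $y\to x$.

By Equation 1, $\zeta-c\zeta'=s(s\zeta-c\xi)$ has mean zero given $\mathcal F_{T\cup y}$, and $\xi$ has mean zero given $\mathcal F_S$. For $h_0\in H_T$ and $\alpha\in\mathbb R$, these two facts give
$$\mathbb E\left[\zeta e^{i(h_0+\alpha\zeta')}\right]=c\,\mathbb E\left[\xi\,e^{i(h_0+\alpha c\zeta)}\,\frac{e^{i\alpha s\xi}-1}{s}\right].$$
Replacing the fraction by $i\alpha\xi$ changes the right side by at most $|\alpha|\,\mathbb E[\xi^2\min(2,|\alpha s\xi|)]$. This tends to zero as $y\to x$, by Step 3. After the replacement, conditioning on $\mathcal F_S$ turns $\xi^2$ into $v_S$. Writing $h=h_0+\alpha\zeta$ and taking the limit,
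$$\mathbb E[\zeta e^{ih}]=i\langle\zeta,h\rangle\,\mathbb E[v_Se^{ih}]\qquad\text{for all }h\in H_S. \tag{6}$$
As $x$ ranges over $S$, the vectors $\xi_{S\setminus x}(x)$ are nonzero multiples of the basis dual to $f(S)$. Equation 6 therefore holds for every $\zeta\in H_S$.

*Step 5: conclusion.* Equation 6 says that the derivative of $h\mapsto\mathbb Ee^{ih}$ vanishes in all directions orthogonal to $h$. For $|S|\ge2$ the spheres of $H_S$ are connected, so $f(S)$ is elliptical, as are its marginals.

For $|S|=1$, Fourier inversion and a cutoff turn Equation 6 into $\mathbb E[\zeta\psi(\zeta)]=\mathbb E[v_S\psi'(\zeta)]$ for smooth $\psi$ with $\psi$ and $\psi'$ bounded. Suppose the support of $\zeta$ has a gap around $t$, with mass on both sides. Taking $\psi'$ supported in the gap gives $\mathbb E[\zeta1_{\zeta>t}]=\mathbb E[\zeta1_{\zeta<t}]=0$. This is impossible, since $\zeta$ has a strict sign on one of these events. This proves (b).

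If every $\Delta_n$ vanishes, then $\mathbb Ee^{ih}=\phi(\|h\|)$ on the infinite-dimensional space $\bigcup_SH_S$. Schoenberg's (1938) theorem states that if $\phi(|\cdot|)$ is a characteristic function on $\mathbb R^m$ for every $m$, then $\phi(t)=\mathbb Ee^{-A^2t^2/2}$ for some random $A\ge0$. So $f$ has the laws of $Ag$, and comparing variances gives $\mathbb EA^2=1$.

Conversely, if $f=Ag$, then Equation 1 holds conditionally on $A$, and hence unconditionally. This proves (c). ∎

**Remark.** Suppose instead that the prior *covariance* satisfies the standing assumption. Applying Proposition 1 to $f-\mathbb Ef$ shows that Simon's affine KR is optimal at all sample sizes exactly when $f$ has the laws of $\mathbb Ef+Ag$, with $g$ a centered GP.

The proof used $d\ge2$ only to keep $\mathbb R^d\setminus S$ connected. On the line the result can fail.

**Proposition 2 (The exception on the line).** *Let $d=1$ and $K^{\rm prior}(x,x')=\kappa(x-x')$. All conclusions of Proposition 1 hold unless $\kappa(t)=ce^{-\lambda|t|}$ for some $c,\lambda>0$. For each such Laplace kernel, there is a two-valued prior with $\Delta_n=0$ for all $n$.*

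The proof is in Appendix A. Composing the exceptional prior with a coordinate projection shows that strict positive definiteness cannot be dropped from Proposition 1.

### 3.2 A Universal Gain for Binary Labels

Proposition 1 does not say how large the gain is. For classification, there is a bound that does not depend on the prior at all.

**Proposition 3 (Universal gain).** *Let $d\ge2$ and $f(x)\in\{\pm1\}$. Every open ball contains three training inputs and a test input at which the mean squared error of KR with $K^{\rm post}$ is at most $1-\frac1{500}$ times that of KR with any fixed kernel.*

The proof is in Appendix B. We have not tried to optimize the constant.

**Remark.** Three is the smallest possible number. If $f$ and $-f$ have the same law, the posterior mean is odd in the labels. Every odd function of two signs is linear, so $\Delta_2=0$.

### 3.3 How Many Labels Must the Kernel See?

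We now turn to Setting 3. It might seem that a kernel which has seen nearly all the labels could leave the rest to KR. In fact, if even one real-valued label can be withheld without loss, then all of them can.

**Proposition 4 (Held-out labels).** *Let $f$ be centered. Suppose that, on distinct inputs, the joint law of the labels has the same null sets as the product of its marginals. Fix $n\ge2$ and consider Setting 3.*

*(a) If each label has unbounded support and some rule with $k=1$ attains the risk of $K^{\rm post}$, then $\Delta_n=0$.*

*(b) For any supports, if some rule with $k=2$ attains that risk, then $\Delta_n=0$.*

*(c) If $f(x)\in\{\pm1\}$, the posterior kernel of the first $n-1$ examples attains that risk.*

The proof is in Appendix C. The hypothesis on null sets holds if the labels have positive joint densities, or if they are binary and every sign pattern is possible. In the binary case, with $d\ge2$ and $n\ge3$, Propositions 1 and 4 show that an optimal kernel can skip exactly one label.

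### 3.4 Discussion

**Changes of shape always matter.** If $\Delta_{n+1}=0$, Equation 3 determines the posterior kernel on $n$ examples up to one scalar:
$$K^{\rm post}(x,x')=\hat f(x)\hat f(x')+v_{\mathcal X}\,C_{\mathcal X}(x,x').$$
The first term is present even for a GP, and it already makes the kernel rank one and perfectly aligned on the training set. Those two features therefore do not show that adaptation was useful. On the other hand, if the labels change the posterior covariance by anything other than a scalar factor, every fixed kernel is strictly suboptimal from the next sample on.

**Finite-width networks.** Take $f(x)=N^{-1/2}\sum_{j\le N}a_j\sigma(w_j\cdot x+b_j)$, with ReLU activation, i.i.d. standard Gaussian parameters, and $d\ge2$. Its prior kernel is the arc-cosine kernel with bias, which satisfies the standing assumption. For $h=\sum_i\alpha_if(x_i)$ and $q=\sum_i\alpha_i\sigma(w\cdot x_i+b)$, conditioning on the first layer gives
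$$\frac{\mathbb Eh^4}{\|h\|^4}=3+\frac3N\left(\frac{\mathbb Eq^4}{(\mathbb Eq^2)^2}-1\right).$$
The inner ratio is $6$ for $h=f(x)$. For $h=f(x)-f(-x)$, it tends to $3$ as $|x|\to\infty$. Some pair of labels is thus not elliptical, and $\Delta_n>0$ at every finite width for all $n\ge4$.

**The gain can begin arbitrarily late.** Let $\gamma_1,\dots,\gamma_N$, with $N\ge3$, be standard Gaussians conditioned to have a positive product. Any $N-1$ of them are independent standard Gaussians. Let $f=g+\sum_j\gamma_j\varphi_j$, where $g$ is an independent centered GP satisfying the standing assumption and the $\varphi_j$ are continuous bumps with disjoint supports. Any $N-1$ labels are jointly Gaussian, so $\Delta_{N-2}=0$.

Now take $x_j$ inside the $j$th bump and $S=\{x_1,\dots,x_{N-1}\}$. In the following moment, only one monomial differs from the Gaussian case:
$$\mathbb E\Big[r_S(x_N)\prod_{j<N}f(x_j)\Big]=\prod_j\varphi_j(x_j)\;\mathbb E\prod_j\gamma_j\ne0 .$$
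Hence $\Delta_{N-1}>0$, and no single sample size would suffice in Proposition 1(c).

**After-kernels.** Long (2021) and Vyas et al. (2022) study KR with kernels extracted from trained networks. Suppose such a kernel is learned on part of the data and then frozen. Under the hypotheses of Proposition 4(a), it can be Bayes-optimal on the whole dataset only if no learning was needed.

## 4 Conclusions

We asked when the posterior kernel improves on the prior kernel. For continuous, nondegenerate priors in two or more dimensions, it does so at all large sample sizes, unless the target is a GP with a random amplitude. Collecting the whole gain typically requires the kernel to see every label, or all but one if the labels are binary.

These results have limits. Propositions 1, 2 and 4 concern exact optimality, and Proposition 3 bounds the gain at chosen inputs rather than on average. We also do not know whether $n-2$ can be replaced by $n-1$ in Proposition 1(b).

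## A Proofs on the Line

Say that a finite set $S$ *screens* if $\mathbb R\setminus S$ splits into nonempty sets $U,V$ with $C_S=0$ on $U\times V$.

**Proof of Proposition 2.** If no finite set screens, Equation 2 again forces a single value $v_S$. Step 3 can be carried out separately in each of the finitely many intervals of $\mathbb R\setminus S$, and the other steps are unchanged. We therefore show that screening forces a Laplace kernel.

Suppose $S$ screens. Since $C_S$ is continuous and positive on the diagonal off $S$, both $U$ and $V$ are unions of component intervals of $\mathbb R\setminus S$. In terms of the KR weights $w_s$,
$$C_S(x,y)=\kappa(y-x)-\sum_{s\in S}w_s(x)\,\kappa(y-s). \tag{7}$$

*The kernel is an exponential polynomial on $(0,\infty)$.* Fix $t>0$. The indicator of $U$ is nonconstant but eventually constant, so it is not almost everywhere $t$-periodic. Hence some $x_0$ and $x_0+t$ lie in different parts.

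By Equation 7, for $x$ near $x_0$, the translates $\kappa(\cdot-x)$ restricted to a neighborhood of $x_0+t$ lie in a fixed space of dimension at most $|S|$. Integrate in $x$ against a narrow bump and its first $|S|$ derivatives. The resulting functions are linearly dependent, so each sufficiently fine mollification of $\kappa$ solves a constant-coefficient linear differential equation of order at most $|S|$ on a fixed neighborhood of $t$. Normalizing the coefficients and passing to a limit, $\kappa$ solves such an equation in the sense of distributions.

Thus $\kappa$ is locally an exponential polynomial, and by analytic continuation it is a single one on $(0,\infty)$. Since it is bounded, it equals $Q+P$ there, where the exponents of $Q$ have negative real parts and $P$ is a trigonometric sum. Averaging $\kappa(t)e^{-i\omega t}$ over $[0,T]$ as $T\to\infty$ identifies the coefficients of $P$ with the atoms of the symmetric spectral measure. So $P$ is even, and
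$$\kappa(t)=Q(|t|)+P(t).$$
We have $Q\ne0$, because the kernel $P(x-y)$ has finite rank.

*The decaying part is a single exponential.* Let $J(t)=Q(t)-Q(-t)$. After translating and renaming the parts, we may assume that $0\in S$, that $V$ contains an interval ending at $0$, and that $(0,b)\subset U$.

For $x\in(0,b)$, Equation 7 vanishes for $y$ just left of $0$. Its analytic expression changes by $-w_0(x)J(y)$ as $y$ crosses $0$, and by $J(y-x)$ as $y$ crosses $x$. For $0<x<y<b$, the symmetry $C_S(x,y)=C_S(y,x)$ then reads
$$J(y-x)=w_0(x)J(y)-w_0(y)J(x).$$
By analyticity, the translates of $J$ span at most two dimensions. This dimension is twice the corresponding one for $Q$, because the exponents of $Q(t)$ and $Q(-t)$ lie in opposite half-planes. Hence $Q(t)=ce^{-\lambda t}$ with $\lambda>0$ and $c\ne0$.

*The trigonometric part vanishes.* For $x\in(0,b)$, Equation 7 vanishes on an interval of $y$, so its trigonometric part vanishes identically:
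$$P(y-x)=\sum_sw_s(x)P(y-s).$$
The equations $C_S(x,s')=0$ for $s'\in S$ now reduce to $e^{-\lambda|s'-x|}=\sum_sw_s(x)e^{-\lambda|s'-s|}$. The Laplace Gram matrix is invertible, so each $w_s$ is a combination of $e^{\pm\lambda x}$ on $(0,b)$. The same is then true of the trigonometric sum $P(-x)$, which forces $P=0$. Finally, $c=\kappa(0)>0$.

*The exception.* Let $f$ be the stationary telegraph process, which flips between $\pm\sqrt c$ at rate $\lambda/2$. Its kernel is $ce^{-\lambda|t|}$. By the Markov property, the posterior mean depends only on the nearest label on each side. It is an odd function of at most two signs, and so it is linear. ∎

## B Binary Label Proofs

We first record a lower bound on the gain at given inputs. Consider three training inputs with majority label $M$, and a test input $x$. Let $\Omega_0$ be the event that all three labels agree, and let $\Omega_i$ be the event that the $i$th disagrees with the other two. Put
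$$p_i=\mathbb P(\Omega_i),\qquad u_i=\mathbb P(f(x)\ne M\mid\Omega_i),$$
and suppose every $p_i>0$. The variable
$$Z=M\left(\frac{1_{\Omega_1}}{p_1}+\frac{1_{\Omega_2}}{p_2}+\frac{1_{\Omega_3}}{p_3}-\frac{1_{\Omega_0}}{p_0}\right)$$
is a function of the three labels and is orthogonal to each of them. Let $L$ and $B$ be the mean squared errors of the best linear predictor and of the posterior mean. Then
$$L-B\ \ge\ \frac{(\mathbb E[Zf(x)])^2}{\mathbb EZ^2}=\frac{4(1+u_0-u_1-u_2-u_3)^2}{\sum_{i=0}^3 1/p_i}. \tag{8}$$

We also use $\delta(x,y)=\mathbb P(f(x)\ne f(y))$, which is a continuous metric by the standing assumption. Predicting $f(x)$ by copying $f(y)$ has error $4\delta(x,y)$.

**Proof of Proposition 3.** *Every planar disc contains a $\delta$-equilateral triangle.* We use a standard winding-number argument. Identify the disc with $\{|z|\le r\}\subset\mathbb C$, let $\omega=e^{2\pi i/3}$, and set
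$$\Phi(z_1,z_2,z_3)=\delta(z_2,z_3)+\omega\,\delta(z_3,z_1)+\omega^2\delta(z_1,z_2).$$
This vanishes exactly on equilateral triples. Suppose it never vanishes on distinct triples $\mathbf z$. These form a connected set, so the winding number of $\theta\mapsto\Phi(e^{i\theta}\mathbf z)$ does not depend on $\mathbf z$.

For $\mathbf z=(0,\epsilon,r)$ with $\epsilon$ small, the loop stays close to $(1+\omega)\delta(0,re^{i\theta})$, and its winding number is zero. For $\mathbf z=(r,\omega r,\omega^2r)$, each third of a turn multiplies $\Phi$ by $\omega^2$, so the winding number is $2$ modulo $3$. This is a contradiction.

*Choosing four inputs.* Fix two points of the given ball. Take an equilateral triple $x_1,x_2,x_3$ in a small disc around the first. Then $p_1=p_2=p_3=p>0$, the sides have length $2p$, and $p\to0$ as the disc shrinks.

The function $x\mapsto\mathbb P(\Omega_0,\ f(x)\ne M)$ is continuous and vanishes at the three inputs. For a small enough disc, it exceeds $4p$ at the second fixed point. Choose $x_4$ in the ball where it equals $4p$, and define the $u_i$ with test input $x_4$. All $O(p)$ terms below have absolute constants.

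*Case 1: $u_1+u_2+u_3\ge6/5$.* Test on $x_4$. Since $u_0=O(p)$, Equation 8 gives $L-B\ge4p\left(\frac1{75}-O(p)\right)$. The average of $\delta(x_i,x_4)$ over $i\le3$ is
$$4p+p\left(1+\tfrac13(u_1+u_2+u_3)\right)\le6p,$$
so $L\le24p$.

*Case 2: $u_1+u_2+u_3<6/5$.* Relabel so that $u_3$ is the largest of the three. Then
$$u_1+u_2+\tfrac14u_3\le\tfrac34(u_1+u_2+u_3)\le\tfrac9{10}.$$
Train on $x_1,x_2,x_4$ and test on $x_3$. Put $a=1-u_1+u_2$ and $b=1+u_1-u_2$, which are positive with $ab\le1$. Sorting the sign patterns of the four labels gives the new parameters
$$(p_1',p_2',p_3')=p\,(a,\ b,\ 4+u_3),\qquad (u_1',u_2',u_3')=\left(\frac{u_2}a,\ \frac{u_1}b,\ \frac{u_3}{4+u_3}\right).$$
Since $1-u_1'-u_2'=(1-u_1-u_2)/(ab)$, we have
$$1+u_0'-u_1'-u_2'-u_3'\ge\frac1{10\,ab},\qquad \sum_{i=0}^3\frac1{p_i'}\le\frac{9/4+O(p)}{p\,ab}.$$
Equation 8 gives $L-B\ge4p\left(\frac1{225}-O(p)\right)$, while $L\le4\delta(x_1,x_3)=8p$.

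In both cases $(L-B)/L\ge\frac1{450}-O(p)$, which exceeds $\frac1{500}$ for small $p$. ∎

## C Held-Out Label Proofs

**Proof of Proposition 4.** In Setting 3, the KR prediction is affine in the held-out labels, with coefficients depending on the rest of the data. A rule that attains the risk of $K^{\rm post}$ must equal the posterior mean almost surely.

Regard the test input as $x_{n+1}$. Write $Y_j=f(x_j)$ and $m_j=\mathbb E[Y_j\mid Y_i,\ i\ne j]$. The $n+1$ inputs are exchangeable. So for almost every choice of inputs, *each* $m_j$ is almost everywhere affine in *each* set of $k$ of its arguments. Fix such inputs, and let $\nu$ be the product of the marginal laws of the arguments of $m_j$.

We claim that $m_j$ agrees $\nu$-almost everywhere with a multi-affine polynomial. Draw $y,y',y''$ independently from $\nu$. Almost surely, the affine representations hold at every point formed by mixing their coordinates. No marginal is a point mass, so with positive probability $y_i'\ne y_i''$ for all $i$. On that event, $m_j(y)$ is the multi-affine interpolant of the values of $m_j$ on $\prod_i\{y_i',y_i''\}$. Fixing a suitable pair $(y',y'')$ by Fubini's theorem proves the claim.

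*(a)* For $j\ne l$, the slope $e_{jl}=\partial m_j/\partial Y_l$ is a polynomial in the remaining $n-1$ labels. Conditionally on those labels,
$$\operatorname{Cov}(Y_j,Y_l)=e_{jl}\operatorname{Var}(Y_l)=e_{lj}\operatorname{Var}(Y_j).$$
Both variances are almost surely finite, and they are positive by the assumption on null sets. Hence $e_{jl}$ and $e_{lj}$ vanish together, and $0\le e_{jl}e_{lj}\le1$ by the Cauchy–Schwarz inequality.

A polynomial bounded on a product of unbounded sets is constant, as one sees by varying one coordinate at a time. If the constant $e_{jl}e_{lj}$ is nonzero, both factors have degree zero. If it is zero, both factors vanish. Every slope is therefore constant, and $m_{n+1}$ is affine. Since $f$ is centered, $m_{n+1}$ is linear, and $\Delta_n=0$.

*(b)* Here $m_{n+1}$ is jointly affine in each pair of labels. Its mixed second derivatives are then multi-affine polynomials that vanish almost everywhere, so they vanish identically. Again $m_{n+1}$ is affine, and hence linear.

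*(c)* Apply the optimality of the prior kernel to the posterior given the first $n-1$ examples. Under that posterior, KR with its second-moment kernel is the best predictor linear in $\mathcal Y$. The known labels are nonzero constants, so linear predictors include every affine function of the last label. Every function of one sign is affine, so the full posterior mean is among them. ∎
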